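\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ai}{Ai}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[prop]{Remark}

\begin{document}

\title{Unstable modes of the linearized Boussinesq system that wall heating
cannot control in a two dimensional channel}
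\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Boussinesq system in a periodic two dimensional channel with
no-slip walls, linearized around a Poiseuille flow heated from below. For every
height, viscosity and thermal diffusivity, we construct a sequence of specially
tuned flow rates and temperature differences, tending to infinity, for which an
unstable mode does not respond to the temperature of either wall. Around these
states, no thermal boundary control brings the exponential growth rate below
$0.64$ times its uncontrolled value. Hence there is no diffusivity for which the
approximate controllability proved by Le Balc'h around the isothermal rest state
extends to all laminar states, even in the weaker form of stabilizability. With
other tunings, the same obstruction occurs when the only control is the
tangential wall velocity, or the normal one. The mode is obtained by placing a
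turning point of the adjoint equation at the walls, near a zero of the Airy
function, and by a degree argument.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Fix a height $L>0$, a viscosity $\nu>0$ and a thermal diffusivity $\alpha>0$.
Write $\TT=\RR/2\pi\mathbb Z$, $\Omega=\TT\times(0,L)$ and
$\Gamma=\TT\times\{0,L\}$, and let $(e_1,e_2)$ be the canonical basis of $\RR^2$.
A fluid with velocity $v$ and temperature $\Theta$ is driven along the channel by
a mean pressure gradient, which we write as a force $2\nu Ce_1$:
\begin{equation}\label{eq:NL}
\left\{
\begin{array}{ll}
\partial_t v+(v\cdot\nabla)v-\nu\Delta v+\nabla p=\Theta e_2+2\nu Ce_1,\quad \dive v=0
 &\text{in }(0,\infty)\times\Omega,\\
\partial_t\Theta+v\cdot\nabla\Theta-\alpha\Delta\Theta=0&\text{in }(0,\infty)\times\Omega,\\
v=0,\quad \Theta=-\beta x_2+h&\text{on }(0,\infty)\times\Gamma .
\end{array}\right.
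\end{equation}
Here $C$ and $\beta$ are constants, and the control $h$ may act on the whole of
both walls. For $h=0$ there is the laminar stationary solution
\begin{equation}\label{eq:laminar}
v=U(x_2)e_1,\qquad U(x_2)=Cx_2(L-x_2),\qquad \Theta=-\beta x_2 .
\end{equation}
When $C,\beta>0$, this is the Poiseuille--Rayleigh--B\'enard flow. To first order,
the perturbation $(u,\theta)=(v-Ue_1,\Theta+\beta x_2)$ obeys
\begin{equation}\label{eq:lin}
\left\{
\begin{array}{ll}
\partial_t u+U\partial_1u+U'u_2e_1-\nu\Delta u+\nabla p=\theta e_2,\quad\dive u=0
 &\text{in }(0,\infty)\times\Omega,\\
\partial_t\theta+U\partial_1\theta-\alpha\Delta\theta=\beta u_2&\text{in }(0,\infty)\times\Omega,\\
u=0,\quad\theta=h&\text{on }(0,\infty)\times\Gamma,\\
(u,\theta)(0)=(u_0,\theta_0)&\text{in }\Omega .
\end{array}\right.
\end{equation}

For $C=\beta=0$, Le Balc'h \cite{LB19} showed that the temperature of the upper
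wall approximately controls all the nonzero Fourier modes of \eqref{eq:lin},
provided that $\alpha\in(0,\nu)$ avoids a countable set. He asked whether heating
both walls removes the restriction on $\alpha$, and he proposed to stabilize the
Poiseuille flow ($\beta=0$) by wall heating
\cite[Remark 2.2 and Section 4.2]{LB19}. A constant temperature on the upper wall
turns that flow into any member of the family \eqref{eq:laminar}. One may
therefore hope that, for most $\alpha$, wall heating controls \eqref{eq:lin}
around all the states \eqref{eq:laminar}, or at least reaches their unstable
modes.

We show that this is false for \emph{every} $L$, $\nu$ and $\alpha$. For a
sequence of large, suitably tuned pairs $(C,\beta)$, the system \eqref{eq:lin} has
a rapidly growing mode whose amplitude does not depend on $h$; see
Theorem~\ref{th:main}. The isothermal case $\beta=0$ is not decided here.

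The mechanism is the following. At a large horizontal wavenumber, the shear
confines the convective mode to the middle of the channel. Towards the walls the
mode decays with the slowest of three complex exponents. For one particular
balance between shear and buoyancy, this exponent collides with a second one at
the wall. The profile is then modulated there by an Airy function, and the two
real parameters $C$ and $\beta$ suffice to move a zero of this function onto the
wall. The heat flux of the adjoint mode, which is all that the control sees, can
then be made to vanish exactly.

\section{Main results}

\subsection{Functional framework}

Let $\mathbf n$ be the outer normal, and let $\mathbf X$ be the space of real pairs
$(u,\theta)\in L^2(\Omega)^2\times L^2(\Omega)$ with $\dive u=0$ and
$u\cdot\mathbf n=0$ on $\Gamma$, with the $L^2$ norm $\|\cdot\|$. A \emph{test
pair} is a smooth complex valued $\Phi=(\psi,\Xi)$ which vanishes on $\Gamma$ and
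satisfies $\dive\psi=0$. We use the bilinear pairing
$\langle(u,\theta),\Phi\rangle=\int_\Omega (u\cdot\psi+\theta\,\Xi)$, and set
\[
\mathcal L\Phi=\big(U\partial_1\psi-U'\psi_1e_2+\nu\Delta\psi+\beta\,\Xi e_2,\ \
U\partial_1\Xi+\alpha\Delta\Xi+\psi_2\big).
\]
Let $(u_0,\theta_0)\in\mathbf X$ and $h\in L^2_{\rm loc}([0,\infty);L^2(\Gamma))$.
We call $(u,\theta)\in L^2_{\rm loc}([0,\infty);\mathbf X)$ a \emph{solution} of
\eqref{eq:lin} if, for each test pair, $I(t)=\langle(u,\theta)(t),\Phi\rangle$
agrees almost everywhere with a locally absolutely continuous function such that
\begin{equation}\label{eq:weak}
I'=\langle(u,\theta),\mathcal L\Phi\rangle-\alpha\int_\Gamma h\,\partial_{\mathbf n}\Xi,
\qquad I(0)=\langle(u_0,\theta_0),\Phi\rangle .
\end{equation}
For the nonlinear system \eqref{eq:NL}, written for the perturbation, one adds
$\int_\Omega\big(u\cdot(u\cdot\nabla)\psi+\theta\,u\cdot\nabla\Xi\big)$ to the
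expression of $I'$. Our results hold for all such solutions, so we need no
existence or uniqueness theory.

\subsection{Failure of stabilizability}

We need three constants, which depend only on $\alpha$ and $\nu$. Let $M>0$ be the
value at its local maximum of the cubic
\[
f(\rho)=\rho(1-\alpha\rho)(1-\nu\rho).
\]
Since $(q+\alpha)(q+\nu)/q^3$ decreases from $\infty$ to $0$ on $(0,\infty)$,
there are unique $q_0,b_0>0$ with
\begin{equation}\label{eq:q0}
b_0=(q_0+\alpha)(q_0+\nu)=8Mq_0^3 .
\end{equation}
For instance $q_0\approx1.94\,\nu$ when $\alpha=\nu$.

\begin{theo}\label{th:main}
Let $L,\nu,\alpha>0$. For every sufficiently large integer $k$, there exist
$C>0$, $\beta>0$ and $\lambda\in\CC$ with
\begin{equation}\label{eq:asym}
C=\frac{4\sqrt3\,q_0}{L^2}\,k+O(k^{1/3}),\qquad
\beta=b_0k^4+O(k^{10/3}),\qquad
\lambda=(1-i\sqrt3)\,q_0k^2+O(k^{4/3}),
\end{equation}
and a test pair $\Phi$ of norm one, equal to $e^{-ikx_1}$ times a function of
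$x_2$, with the following property. For all initial data and all controls $h$,
every solution of \eqref{eq:lin} satisfies
\begin{equation}\label{eq:cons}
\langle(u,\theta)(t),\Phi\rangle=e^{\lambda t}\,\langle(u_0,\theta_0),\Phi\rangle
\qquad\text{for a.e. }t>0 .
\end{equation}
Moreover,
\begin{equation}\label{eq:rate}
\re\lambda\ge0.64\,\big(\sqrt\beta+CL/2\big).
\end{equation}
For these $C$ and $\beta$, the system \eqref{eq:lin} is thus neither stabilizable
nor approximately controllable in any time, even among states without $0$-mode.
\end{theo}

Replacing the temperature by one component of the wall velocity does not remove
the phenomenon.

\begin{theo}\label{th:velocity}
Let $L,\nu,\alpha>0$. Replace the boundary condition in \eqref{eq:lin} by one of
the following:
\[
\theta=u_2=0\ \text{ on }\Gamma,\ u_1\text{ being the control};\qquad\quad
\theta=u_1=0\ \text{ on }\Gamma,\ u_2\text{ being the control}.
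\]
In each case, for every sufficiently large $k$, there are $C,\beta,\lambda$
satisfying \eqref{eq:asym} and \eqref{eq:rate}, and $\Phi$ of the same form as in
Theorem~\ref{th:main}, such that \eqref{eq:cons} holds for every smooth solution.
\end{theo}

For the nonlinear system we obtain a lower bound on the size of controlled
trajectories.

\begin{cor}\label{cor:NL}
Let $C,\beta,\Phi$ be as in Theorem~\ref{th:main}. There is $\kappa>0$ such that,
whatever the control, every solution of \eqref{eq:NL} on $(0,\infty)$ satisfies
\[
\operatorname*{ess\,sup}_{t>0}\|(u,\theta)(t)\|
\ge\kappa\,|\langle(u_0,\theta_0),\Phi\rangle|^{1/2}.
\]
In particular, if $s>1/2$, no choice of controls, in open or closed loop, achieves
a bound $\|(u,\theta)(t)\|\le \mathrm{const}\cdot\|(u_0,\theta_0)\|^s$ for all
times and all small initial data.
\end{cor}

\begin{rmk}
The scope of these statements is as follows.
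\begin{itemize}
\item For $h=0$, the energy $E=\|u\|^2+\beta^{-1}\|\theta\|^2$ of \eqref{eq:lin}
satisfies
$\frac12E'\le\int_\Omega(2\theta u_2-U'u_1u_2)\le(\sqrt\beta+CL/2)E$.
So \eqref{eq:rate} says that at least $64\%$ of the uncontrolled growth rate
survives any control.
\item The thermal component of $\Phi$ in Theorem~\ref{th:main} vanishes on
$\Gamma$ together with its normal derivative. The obstruction is therefore the
same if one prescribes the heat flux, or a Robin condition.
\item No value of $L$, $\nu$ or $\alpha$ is excluded, and $\alpha=\nu$ is allowed.
On the other hand, $(C,\beta)$ is tuned, and the tuning depends on the type of
control. We do not claim failure on an open set of parameters.
\item The Rayleigh number $\beta L^4/(\alpha\nu)$ is of order $k^4$, and the
Reynolds number $CL^3/(8\nu)$ is only of order $k$. The through-flow is thus weak
compared with buoyancy. It is nevertheless essential; see Remark~\ref{rmk:rest}.
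\end{itemize}
\end{rmk}

\section{Construction of the uncontrollable mode}

\subsection{The adjoint system}

Put $\Delta_k=\partial_2^2-k^2$ and $\Lambda=\lambda+ikU$. At wavenumber $k$, the
adjoint eigenvalue problem is
\begin{equation}\label{eq:adj}
\left\{
\begin{array}{ll}
(\Lambda-\alpha\Delta_k)\xi=\chi&\text{in }(0,L),\\
\Delta_k(\Lambda\chi-\nu\Delta_k\chi)-ikU''\chi=-\beta k^2\xi&\text{in }(0,L),\\
\xi=\chi=\chi'=0&\text{at }0\text{ and }L .
\end{array}\right.
\end{equation}
All our results follow from the next proposition, which says that the Fattorini
criterion \cite{BT14} fails at an unstable eigenvalue.

\begin{prop}\label{prop:mode}
Let $L,\nu,\alpha>0$, and choose one of the three quantities $\xi'$, $\chi''$,
$\chi'''$. For every sufficiently large $k$, there are $C,\beta,\lambda$
satisfying \eqref{eq:asym} and a nonzero solution of \eqref{eq:adj} for which the
chosen quantity vanishes at $0$ and at $L$.
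\end{prop}

\begin{proof}[Proof of Theorems~\ref{th:main} and \ref{th:velocity} and of
Corollary~\ref{cor:NL}, given Proposition~\ref{prop:mode}]
Set
\[
\psi=\Big(\frac{\chi'}{ik},\chi\Big)e^{-ikx_1},\qquad \Xi=\xi e^{-ikx_1},\qquad
\Pi=-k^{-2}(\Lambda\chi'-\nu\Delta_k\chi')\,e^{-ikx_1}.
\]
Then $\Phi=(\psi,\Xi)$ is a test pair, which we normalize, and \eqref{eq:adj}
gives $\mathcal L\Phi=\lambda\Phi+(\nabla\Pi,0)$. If $\xi'$ vanishes at both
walls, \eqref{eq:weak} reduces to $I'=\lambda I$, which is \eqref{eq:cons}.

For a smooth solution with arbitrary boundary values, Green's formula gives
\[
I'=\lambda I-\int_\Gamma\Big(\alpha\theta\,\partial_{\mathbf n}\Xi
+u\cdot(\nu\partial_{\mathbf n}\psi-\Pi\mathbf n)\Big).
\]
On $\Gamma$ we have $\partial_2\psi=(\chi''/(ik),0)e^{-ikx_1}$ and
$\Pi=\nu k^{-2}\chi'''e^{-ikx_1}$. Hence $u_1$ acts only through $\chi''$, and
$u_2$ only through $\chi'''$. This proves \eqref{eq:cons} in
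Theorem~\ref{th:velocity}.

By \eqref{eq:asym}, the bound \eqref{eq:rate} holds for large $k$ once we know
that $b_0/q_0^2<64/27$, because $\sqrt{27}/8>0.64$. Let $a=\alpha+\nu$. The local
maximum of $f$ is attained in $(0,\min(1/\alpha,1/\nu))$, where
$f(\rho)\le\rho(1-a\rho/2)^2\le8/(27a)$. If $b_0/q_0^2\ge64/27$, then
\eqref{eq:q0} gives $a/q_0=8Ma\,q_0^2/b_0\le1$. Hence
$b_0/q_0^2\le(1+a/(2q_0))^2\le9/4<64/27$, a contradiction.

Finally, a solution of \eqref{eq:NL} satisfies
$|I'-\lambda I|\le\kappa'\|(u,\theta)\|^2$, where $\kappa'$ depends only on
$\Phi$. If $\|(u,\theta)\|\le R$ almost everywhere, then $I$ is bounded, so
\[
|I(0)|=\Big|\int_0^\infty e^{-\lambda t}(I'-\lambda I)\,dt\Big|
\le\frac{\kappa'R^2}{\re\lambda}.
\]
For the last assertion of the corollary, take small multiples of $\re\Phi$ as
initial data.
\end{proof}

To prove Proposition~\ref{prop:mode}, we rescale:
\begin{equation}\label{eq:scaling}
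x_2=\frac L2(1+y),\qquad \eps=\frac2{kL},\qquad C=\frac{4ck}{L^2},\qquad
\beta=bk^4,\qquad\lambda=k^2(\ell-ic).
\end{equation}
Then $\Lambda=k^2q$ with $q=\ell-icy^2$, and $\Delta_k=k^2(\eps^2\partial_y^2-1)$.
Let
\[
V=\big(\xi,\ k^{-2}\chi,\ k^{-4}(\Lambda\chi-\nu\Delta_k\chi)\big),\qquad
W=\eps\,\partial_yV,\qquad Y=(V,W)\in\CC^6 .
\]
The differential equations in \eqref{eq:adj} become
\begin{equation}\label{eq:sys}
\eps\,\partial_yY=\cA(y^2,\tau)Y,\qquad
\cA=\begin{pmatrix}0&\mathrm{Id}\\ \mathrm{Id}+N&0\end{pmatrix},\qquad
N=\begin{pmatrix}q/\alpha&-1/\alpha&0\\0&q/\nu&-1/\nu\\-b&-2ic\eta&0\end{pmatrix},
\end{equation}
with $\eta=\eps^2$. We regard $\eta$ as an independent entry of the parameter
$\tau=(\ell,b,c,\eta)\in\CC\times\RR^3$, which will stay close to
\[
\tau_0=(q_0,b_0,c_0,0),\qquad c_0=\sqrt3\,q_0 .
\]
Define the following subspaces of $\CC^6$:
\begin{gather*}
J=\{V=0\},\qquad K=\{V_1=V_2=W_2=0\},\\
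K_1=K\cap\{W_1=0\},\qquad K_2=K\cap\{V_3=0\},\qquad K_3=K\cap\{W_3=0\}.
\end{gather*}
The boundary condition of \eqref{eq:adj} at $x_2=L$ reads $Y(1)\in K$. The
subspaces $K_1$, $K_2$, $K_3$ add to it the vanishing of $\xi'$, $\chi''$,
$\chi'''$ respectively. If $Y(0)\in J$, then $V$ is odd in $y$, so the conditions
at $y=-1$ follow from those at $y=1$. Given $j\in\{1,2,3\}$ and a small $\eps$, it
therefore suffices to find $\tau=\tau_0+O(\eps^{2/3})$, with $\eta=\eps^2$, and a
nonzero solution of \eqref{eq:sys} such that
\begin{equation}\label{eq:goal}
Y(0)\in J,\qquad Y(1)\in K_j .
\end{equation}
These are seven conditions for a system of order six.

\subsection{Spectral analysis of the frozen system}

At $\tau=\tau_0$ we have $q=q_0(1-i\sqrt3y^2)$, which runs from $q_0$ to
$q_1=2q_0e^{-i\pi/3}$ as $y$ runs from $0$ to $1$. When $\eta=0$, the eigenvalues
$n_1,n_2,n_3$ of $N$ are the roots of
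\begin{equation}\label{eq:char}
n(q-\alpha n)(q-\nu n)=-b,\qquad\text{that is,}\qquad n=q\rho,\quad f(\rho)=-b/q^3 .
\end{equation}
The eigenvalues of $\cA$ are $\pm\mu_j$, where $\mu_j^2=1+n_j$ and
$\re\mu_j\ge0$. All eigenspaces of $\cA$ are lines, since an eigenvector is
determined by $V_1$ and the eigenvalue. We denote the critical points of $f$ by
$\rho_*$ and $\rho_*+2d$, with $d>0$. Thus $f(\rho_*)=M$ and
$0<\rho_*<\min(1/\alpha,1/\nu)$.

\begin{prop}\label{prop:roots}
At $\tau=\tau_0$, the roots can be labelled so that:
\begin{enumerate}
\item[(i)] at $y=0$, $\mu_1=0$ and $\re\mu_2,\re\mu_3>0$;
\item[(ii)] for $0<y<1$, $0<\re\mu_1<\min(\re\mu_2,\re\mu_3)$;
\item[(iii)] at $y=1$, $\mu_1=\mu_2=\mu_*:=\sqrt{1+q_1\rho_*}$ and
$\re\mu_*<\re\mu_3$, and the arguments of $\mu_*$ and $\mu_3$ lie in $(-\pi/6,0)$.
\end{enumerate}
\end{prop}

\begin{proof}
We use two elementary facts.
\begin{itemize}
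\item[(A)] If $\mu^2=1+n$, then $2(\re\mu)^2=1+\re n+(1+2\re n+|n|^2)^{1/2}$.
Hence $\re n_1<\re n_j$ and $|n_1|<|n_j|$ together imply $\re\mu_1<\re\mu_j$.
\item[(B)] On a circle $|\rho|=r>0$, the quantity
$|f(\rho)|^2=r^2(1-2\alpha\re\rho+\alpha^2r^2)(1-2\nu\re\rho+\nu^2r^2)$ is a
strictly decreasing function of $\re\rho$.
\end{itemize}
Write $q=q_0e^{-i\varphi}/\cos\varphi$, where
$\varphi=\arctan(\sqrt3y^2)\in[0,\pi/3]$. By \eqref{eq:q0}, equation
\eqref{eq:char} becomes
\begin{equation}\label{eq:cubic}
f(\rho)=-8M\cos^3\!\varphi\;e^{3i\varphi}.
\end{equation}

\textit{Case $y=0$.} By \eqref{eq:q0}, $\rho_1=-1/q_0$ is a root, and it gives
$\mu_1=0$. It is simple and is the only root in $(-\infty,0]$, because $f'>0$
there. The other two roots have sum $1/\alpha+1/\nu+1/q_0$, and are either
positive or complex conjugate. So they have positive real parts, which proves (i).
By (B) they satisfy $|f(-|\rho_j|)|>|f(\rho_j)|=|f(\rho_1)|$, whence
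$|\rho_j|>|\rho_1|$.

\textit{Case $y=1$.} The right-hand side of \eqref{eq:cubic} is $M$, so the roots
are $\rho_*$, $\rho_*$ and $\rho_*+3d$. They are positive and $\arg q_1=-\pi/3$,
so (iii) follows from (A).

\textit{Case $0<y<1$.} The right-hand side of \eqref{eq:cubic} has negative
imaginary part. We have the identity
\begin{equation}\label{eq:viete}
f(\rho_*+d+2d\cos\vartheta)=M-2\alpha\nu d^3(1-\cos3\vartheta),
\end{equation}
and $\vartheta\mapsto\cos3\vartheta$ maps the half-strip
$\{0<\re\vartheta<\pi/3,\ \im\vartheta>0\}$ conformally onto the lower half-plane.
So there is a continuous $\vartheta(y)$ in this half-strip such that the roots
$\rho_1,\rho_2,\rho_3$ correspond in \eqref{eq:viete} to the angles
$\vartheta+2\pi/3$, $\vartheta-2\pi/3$ and $\vartheta$. Then
\begin{equation}\label{eq:diff}
\rho_2-\rho_1=2\sqrt3\,d\sin\vartheta,\qquad
\rho_3-\rho_1=2\sqrt3\,d\sin(\vartheta+\pi/3).
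\end{equation}
Since $\sin(s+it)=\sin s\cosh t+i\cos s\sinh t$, these two numbers have arguments
in $(0,\pi/2)$ and in $(-\pi/6,\pi/6)$ respectively. As $\arg q\in(-\pi/3,0)$, we
obtain $\re n_1<\re n_j$ for $j=2,3$.

We also see that $\rho_1$ is the root with the smallest real part, so it tends to
$-1/q_0$ as $y\to0$. Thus $|\rho_1|<|\rho_j|$ for $j=2,3$ and small $y$. By (B),
two distinct roots with equal moduli would be conjugate, which is impossible
because the right-hand side of \eqref{eq:cubic} is not real. Hence $|n_1|<|n_j|$
on all of $(0,1)$, and (A) gives $\re\mu_1<\re\mu_j$.

Finally, if $\re\mu_1=0$, then $n_1\le-1$ is real, and
$(q-\alpha n_1)(q-\nu n_1)>0$ by \eqref{eq:char}. This is impossible, since both
factors have arguments in $(-\pi/3,0)$.
\end{proof}

Two eigenvalues therefore collide at $y=0$, and two at $y=1$. For $\tau$ near
$\tau_0$, we measure these collisions by
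\[
D_0(s,\tau)=\mu_1^2\quad(s=y^2\text{ small}),\qquad
D_1(s,\tau)=\tfrac14(\mu_2-\mu_1)^2\quad(s=1-y\text{ small}).
\]
Each is a symmetric function of an isolated pair of eigenvalues of $\cA$, so it
depends holomorphically on the entries of $\cA$.

\begin{prop}\label{prop:unfold}
The numbers $\gamma_j=\partial_sD_j(0,\tau_0)$, $j=0,1$, do not lie in
$(-\infty,0]$. The map
$(\ell,b,c)\mapsto(D_0(0,\tau),D_1(0,\tau))$, from $\CC\times\RR^2$ to $\CC^2$,
has an invertible real differential at $\tau_0$.
\end{prop}

\begin{proof}
For $\eta=0$, regard $D_0$ and $D_1$ as functions of $(q,b)$. The function $D_0$
vanishes when $q=Q_0(b)$, the positive root of $(q+\alpha)(q+\nu)=b$. The function
$D_1$ vanishes when $q=Q_1(b)=(b/M)^{1/3}e^{-i\pi/3}$.

At $(n,q)=(-1,q_0)$, the polynomial $n(q-\alpha n)(q-\nu n)$ has positive
derivative in $n$ and negative derivative in $q$. Hence $\partial_qD_0>0$, and
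$\gamma_0=-ic_0\,\partial_qD_0$ has argument $-\pi/2$.

As $y\to1$, \eqref{eq:viete} gives
$9\alpha\nu d^3\vartheta^2\sim M+b_0/q^3\sim3M(q-q_1)/q_1$. Using \eqref{eq:diff}
and $\mu_2-\mu_1=q(\rho_2-\rho_1)/(\mu_1+\mu_2)$, we find
\[
\partial_qD_1=\frac{Mq_1}{4\alpha\nu d\,\mu_*^2}\neq0 .
\]
So $\gamma_1=2ic_0\,\partial_qD_1$ has argument in $(\pi/6,\pi/2)$.

A vector $(\dot\ell,\dot b,\dot c)$ in the kernel of the differential satisfies
$\dot\ell=Q_0'(b_0)\dot b$ and $\dot\ell-i\dot c=Q_1'(b_0)\dot b$. Now
\[
b_0Q_0'(b_0)=\Big(\frac1{q_0+\alpha}+\frac1{q_0+\nu}\Big)^{-1}>\frac{q_0}2,
\qquad b_0\re Q_1'(b_0)=\frac{q_0}3 .
\]
Taking real parts gives $\dot b=0$, and then $\dot\ell=\dot c=0$.
\end{proof}

We next locate the boundary subspaces with respect to the spectral ones. At $y=0$
and $\tau=\tau_0$, let $H_0$ be the spectral subspace of $\cA$ for
$-\mu_2,-\mu_3$, and let $Y_0$ span $\ker\cA$. At $y=1$ and $\tau=\tau_0$, let
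$H_1$ be the spectral subspace for $\mu_*,\mu_*,\mu_3$, and let $Y_1$ be an
eigenvector for $-\mu_*$.

\begin{prop}\label{prop:transv}
We have $\CC^6=J\oplus\CC Y_0\oplus H_0$. Moreover $K\cap H_1=\{0\}$, and
$K_j\cap(H_1\oplus\CC Y_1)=\{0\}$ for $j=1,2,3$.
\end{prop}

\begin{proof}
We identify a vector of $\CC^6$ with the solution $V(t)$ of the constant
coefficient system $V''=(\mathrm{Id}+N)V$ that has it as Cauchy data at $t=0$.

At $y=0$, a solution in $J\cap(\CC Y_0\oplus H_0)$ is odd and bounded for $t\ge0$,
hence bounded on $\RR$. Its component in $H_0$ must vanish. It is then constant
and odd, so it is zero. The dimensions add up to six.

At $y=1$, put $\xi=V_1$. Then $V_2=(q_1+\alpha)\xi-\alpha\xi''$ and
$V_3=(q_1+\nu)V_2-\nu V_2''$. A nonzero solution in $K\cap(H_1\oplus\CC Y_1)$
satisfies
\[
(\partial_t^2-\mu_*^2)(\partial_t-\mu_*)(\partial_t-\mu_3)\xi=0,\qquad
\xi(0)=\xi''(0)=0,\qquad\xi'''(0)=(1+q_1/\alpha)\,\xi'(0).
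\]
Hence $W_1(0)=\xi'(0)\ne0$, and we may take $\xi'(0)=1$. Let
$\zeta=\xi''-\mu_*^2\xi$ and $a=q_1(1/\alpha-\rho_*)\ne0$, so that
$V_2=\alpha(a\xi-\zeta)$. Since $(\partial_t-\mu_*)(\partial_t-\mu_3)\zeta=0$, we
have at $t=0$
\[
\zeta=0,\qquad\zeta'=a,\qquad\zeta''=(\mu_*+\mu_3)a,\qquad
\zeta'''=(\mu_*^2+\mu_*\mu_3+\mu_3^2)a .
\]
The sum of the roots of \eqref{eq:cubic} is $2\rho_*+\rho_3=1/\alpha+1/\nu$.
Therefore
\[
V_3(0)=\alpha\nu a\,(\mu_*+\mu_3),\qquad
W_3(0)=\alpha\nu a\,\big(1+q_1(1/\nu-\rho_*)+\mu_*\mu_3\big).
\]
In both parentheses, every term has positive real part. So the solution lies in
none of the $K_j$.

If the solution lay in $H_1$, then $(\partial_t-\mu_*)^2(\partial_t-\mu_3)\xi=0$
would give $1+q_1/\alpha+\mu_*^2+2\mu_*\mu_3=0$. Here again every term has
positive real part, a contradiction.
\end{proof}

\subsection{A turning point at the end of an interval}

The two lemmas below rest on classical ideas: dichotomies for slowly varying
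systems \cite{Cop78}, and reduction to the Airy and Weber equations near a turning
point \cite{Was85}. We prove them in the form that we need, which is uniform in
the parameters.

We say that a $6\times6$ matrix has a \emph{gap of index $r$} if $r$ of its
eigenvalues, counted with multiplicity, have real parts strictly smaller than
those of all the others. We write $S_-$ for the spectral subspace of these $r$
eigenvalues, and $S_+$ for that of the others. If $\cF$ is a space of solutions of
a linear system, $\cF(x)$ denotes the space of their values at $x$. Convergence of
subspaces is understood in the Grassmannian.

\begin{lem}\label{lem:transport}
Let $B$ be a continuous matrix function on $[x_-,x_+]$ with a gap of index $r$ at
every point. Along a sequence $\eps\to0$, let $B_\eps$ be continuous and tend to
$B$ uniformly, and let $\cF_\eps$ be an $r$-dimensional space of solutions of
$\eps Y'=B_\eps Y$. Assume that $\cF_\eps(x_+)\to F$, where
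$F\cap S_+(x_+)=\{0\}$. Then $\cF_\eps(x)\to S_-(x)$ for every $x<x_+$. If
$F=S_-(x_+)$, the convergence is uniform on $[x_-,x_+]$.
\end{lem}

\begin{proof}
If a subspace is the graph of a linear map $S_-(x)\to S_+(x)$, call the norm of
this map its slope at $x$. Fix $R$ larger than the slope of $F$, and let
$0<R'<R$. The matrix $e^{-tB(x)}$ multiplies slopes at $x$ by at most
$\|e^{-tB(x)}|_{S_+}\|\,\|e^{tB(x)}|_{S_-}\|$. By the gap and by compactness, this
is at most $R'/(2R)$ for all $x$ and all $t\ge T$, if $T$ is large.

By Gronwall's lemma, the propagator from $x$ to $x-\eps t$ is $e^{-tB(x)}+o(1)$,
uniformly in $x$ and in $0\le t\le2T$. The spaces $S_\pm$ depend continuously on
$x$. So, for small $\eps$ and $T\le t\le2T$, the propagator sends subspaces of
slope at most $R$ at $x$ to subspaces of slope at most $R'$ at $x-\eps t$. Every
point of $[x_-,x_+-\eps T]$ is reached from $x_+$ by such steps, so $\cF_\eps$ has
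slope at most $R'$ there. As $R'$ is arbitrary, the first claim follows. For the
second, note that on the remaining interval
$\cF_\eps(x_+-\eps t)\to e^{-tB(x_+)}F=S_-(x_+)$, uniformly in $0\le t\le T$.
\end{proof}

Now let $m\in\{1,2\}$ and $\gamma\in\CC\setminus(-\infty,0]$. Powers are taken
with principal branches. The bounded solutions on $[0,\infty)$ of
\begin{equation}\label{eq:model}
\phi''=(\gamma t^m+z)\phi
\end{equation}
are the multiples of
\[
\phi_z(t)=\Ai\big(\gamma^{1/3}t+\gamma^{-2/3}z\big)\quad(m=1),\qquad
\phi_z(t)=\mathsf U\Big(\frac z{2\gamma^{1/2}},\sqrt2\,\gamma^{1/4}t\Big)\quad(m=2),
\]
where $\mathsf U$ is the parabolic cylinder function
\cite[\S9.2, \S9.7, \S12.2, \S12.9]{OLBC10}. The entire function
$z\mapsto\phi_z(0)$ is not identically zero. It vanishes at $z_*=\gamma^{2/3}a_1$
if $m=1$, where $a_1$ is the first zero of $\Ai$, and at $z_*=-3\gamma^{1/2}$ if
$m=2$. Necessarily $\phi_{z_*}'(0)\neq0$. We fix a closed disc $\DD$ centred at
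$z_*$, so small that
\[
g(z)=\phi_z(0)/\phi_z'(0)
\]
is holomorphic near $\DD$ and vanishes in $\DD$ only at $z_*$. Both $\DD$ and $g$
depend only on $m$ and $\gamma$.

\begin{lem}\label{lem:turning}
Let $m\in\{1,2\}$ and $r\in\{3,4\}$. Let $B(s,\tau)$ be a $6\times6$ matrix
depending smoothly on $s\in[0,1]$ and on $\tau$ near $\tau_0$. Let
$F_0,F_1\subset\CC^6$ be subspaces of dimensions $6-r$ and $r$. Assume the
following.
\begin{enumerate}
\item[(a)] For $0<s\le1$, $B(s,\tau_0)$ has a gap of index $r$, and
$F_1\cap S_+=\{0\}$ at $s=1$.
\item[(b)] $B(0,\tau_0)$ has a double eigenvalue $\sigma_0$ whose eigenspace is a
line $\CC Y_*$. It has $r-1$ eigenvalues of smaller real part, with spectral
subspace $H$, and $5-r$ eigenvalues of larger real part. Moreover
$F_0\cap(H\oplus\CC Y_*)=\{0\}$.
\item[(c)] If $\sigma\pm\sqrt D$ are the two eigenvalues of $B(s,\tau)$ near
$\sigma_0$, then $\gamma=\partial_sD(0,\tau_0)\notin(-\infty,0]$.
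\end{enumerate}
Put $\delta=\eps^{2/(m+2)}$. Let $\Sigma$ be a compact metric space, and let
$z:\Sigma\to\DD$ and $\tau_\eps$ be continuous maps on $\Sigma$ such that
$\tau_\eps\to\tau_0$ uniformly and $D(0,\tau_\eps)=\delta^mz$.

Then, for small $\eps$, there are continuous functions $G_\eps:\Sigma\to\CC$,
tending uniformly to $g\circ z$, such that at every zero of $G_\eps$ the problem
\[
\eps Y'=B(x^m,\tau_\eps)Y,\qquad Y(0)\in F_0,\qquad Y(1)\in F_1
\]
has a nonzero solution.
\end{lem}

\begin{proof}
All limits below are uniform on $\Sigma$, because Lemma~\ref{lem:transport} can be
applied along any sequence of values of $\eps$ and points of $\Sigma$.

\textit{Step 1: normal form.} Using Riesz projections, we find for $(s,\tau)$ near
$(0,\tau_0)$ a smooth invertible matrix $P(s,\tau)$ with
\[
P^{-1}BP=\widehat B=\diag(B_-,B_0,B_+),\qquad
B_0=\begin{pmatrix}\sigma&1\\D&\sigma\end{pmatrix}.
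\]
The three blocks correspond to the three groups of eigenvalues in (b). For the
middle block, take a smooth section $X$ of its spectral subspace which is not an
eigenvector at $(0,\tau_0)$, and use the basis $((B-\sigma)X,X)$. At $(0,\tau_0)$
the first of these two vectors spans $\CC Y_*$. Write $Y=P(x^m,\tau_\eps)Z$, with
$Z=(Z_-,Z_1,Z_2,Z_+)$. Then
\begin{equation}\label{eq:Z}
\eps Z'=(\widehat B+\mathcal R)Z,\qquad
\mathcal R=-\eps P^{-1}\partial_xP=O(\eps x^{m-1}).
\end{equation}
From now on $D$ stands for $D(x^m,\tau_\eps)$, so that
\begin{equation}\label{eq:D}
D=\delta^mz+x^m\int_0^1\partial_sD(tx^m,\tau_\eps)\,dt .
\end{equation}
Fix $x_0>0$ small. Then the three groups of eigenvalues remain separated by their
real parts on $[0,x_0]$. Moreover, for $T$ large, $\eps$ small and
$T\delta\le x\le x_0$, the quotient $D/x^m$ lies in a fixed closed disc centred at
$\gamma$ and disjoint from $(-\infty,0]$. On this interval,
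\begin{equation}\label{eq:Dbounds}
\kappa x^{m/2}\le\re\sqrt D\le|\sqrt D|\le\kappa^{-1}x^{m/2},\qquad D'/D=O(1/x),
\end{equation}
with constants that do not depend on $T$ or $\eps$.

\textit{Step 2: reduction to the middle block.} Let $\cF$ be the space of
solutions with $Y(1)\in F_1$, written in the coordinates $Z$ on $[0,x_0]$. By (a)
and Lemma~\ref{lem:transport} on $[x_0,1]$,
\begin{equation}\label{eq:x0}
\cF(x_0)\to\big\{Z_+=0,\ Z_2=-\sqrt{D(x_0^m,\tau_0)}\,Z_1\big\}.
\end{equation}
Let $\cF^-=\{Z\in\cF:Z_1(x_0)=0\}$. Let $\cF^+$ be spanned by $\cF$ and by the
solution equal to $(0,0,1,0)$ at $x_0$. These spaces have dimensions $r-1$ and
$r+1$. By \eqref{eq:x0} and the last part of Lemma~\ref{lem:transport}, applied to
\eqref{eq:Z} with the indices $r-1$ and $r+1$,
\begin{equation}\label{eq:flag}
\cF^-(x)\to\{Z_1=Z_2=0,\ Z_+=0\},\qquad\cF^+(x)\to\{Z_+=0\},
\qquad\text{uniformly on }[0,x_0].
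\end{equation}

Take $Z\in\cF\setminus\cF^-$. Let $\widetilde Z(x)=(0,w_1,w_2,\widetilde Z_+)$ be
the unique element of $Z(x)+\cF^-(x)$ whose first block is zero. It is a nonzero
vector of $\cF(x)\subset\cF^+(x)$. By \eqref{eq:flag},
$|\widetilde Z_+|=o(1)|w|$, and $w=(w_1,w_2)$ never vanishes.

The difference $Z-\widetilde Z$ is a combination, with smooth coefficients, of a
basis of $\cF^-$. Hence the vector
$\eps\widetilde Z'-(\widehat B+\mathcal R)\widetilde Z$ lies in $\cF^-(x)$. Its
first block is $-(\mathcal R\widetilde Z)_-$, so by \eqref{eq:flag} the whole
vector is $O(\eps x^{m-1}|w|)$. We read off its middle block, and multiply $w$ by
the scalar $\exp(-\eps^{-1}\int_0^x\sigma)$ without changing notation. This gives
\begin{equation}\label{eq:w}
\eps w_1'=w_2+O(\eps x^{m-1}|w|),\qquad \eps w_2'=Dw_1+O(\eps x^{m-1}|w|).
\end{equation}

\textit{Step 3: the region $T\delta\le x\le x_0$.} Define $\omega$ by
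$w_2/w_1=-\sqrt D\,(1+\omega)$. By \eqref{eq:x0}, $\omega(x_0)\to0$. Let
$\omega_0=\kappa^2$. As long as $|\omega|\le\omega_0$, \eqref{eq:Dbounds} and
\eqref{eq:w} give
\[
\re\big(\sqrt D(1+\omega)\big)\ge0,\qquad
\omega'=\eps^{-1}\sqrt D\,(2+\omega)\,\omega+O(1/x).
\]
Recall that $\eps=\delta^{1+m/2}$. At a point where $|\omega|=\omega_0$, we get
\[
\tfrac12(|\omega|^2)'\ge\frac{\omega_0}x\Big(\kappa\,\omega_0\,T^{1+m/2}-O(1)\Big)>0,
\]
once $T$ is fixed large enough. So $|\omega|$ cannot reach $\omega_0$ as $x$
decreases from $x_0$ to $T\delta$. Nor can $w_1$ vanish, since $w\ne0$ and
$w_2/w_1$ stays bounded. Consequently
\begin{equation}\label{eq:sign}
\re(w_2\overline{w_1})\le0\qquad\text{on }[T\delta,x_0].
\end{equation}

\textit{Step 4: the region $x=O(\delta)$.} Set $\phi_1(t)=w_1(\delta t)$ and
$\phi_2(t)=\delta^{-m/2}w_2(\delta t)$, normalized by
$|\phi_1(0)|+|\phi_2(0)|=1$. By \eqref{eq:D} and \eqref{eq:w}, on every bounded
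interval,
\[
\phi_1'=\phi_2+o(1)(|\phi_1|+|\phi_2|),\qquad
\phi_2'=(\gamma t^m+z)\phi_1+o(1)(|\phi_1|+|\phi_2|).
\]
Take any sequence $\eps\to0$ and any sequence of points of $\Sigma$. Pass to a
subsequence along which $z$ and the initial data converge. By Gronwall's lemma,
$(\phi_1,\phi_2)$ converges locally uniformly to $(\phi,\phi')$, where $\phi$ is a
nonzero solution of \eqref{eq:model}. By \eqref{eq:sign}, $|\phi|$ is
nonincreasing on $[T,\infty)$. So $\phi$ is bounded, and its Cauchy data have
ratio $g(z)$. It follows that $w_2(0)\ne0$ for small $\eps$, and that
\[
\delta^{m/2}\,w_1(0)/w_2(0)\to g(z)\qquad\text{uniformly on }\Sigma .
\]

\textit{Step 5: the determinant.} Consider the following basis of $\cF(0)$: the
$r-1$ vectors of $\cF^-(0)$ whose first blocks form the canonical basis, and the
vector of $\cF(0)$ with $Z_-=0$ and $Z_2=\delta^{m/2}$. The latter is a multiple of
$\widetilde Z(0)$. For fixed small $\eps$, these vectors are continuous on
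$\Sigma$. In the coordinates $Y$, they tend to a fixed basis of $H$ and to a fixed
nonzero multiple of $g(z)Y_*$. Complete them with a fixed basis of $F_0$, and take
the determinant. It vanishes exactly when $\cF(0)\cap F_0\ne\{0\}$. By (b), it
tends uniformly to a nonzero constant times $g(z)$. Dividing by this constant
gives $G_\eps$.
\end{proof}

\subsection{Failure of the Fattorini--Hautus test: proof of
Proposition~\ref{prop:mode}}

Fix $j\in\{1,2,3\}$ and put $J^+=J\oplus\CC Y_0$. We relax \eqref{eq:goal} in two
ways, each of which leaves six conditions:
\[
(\mathrm P_0)\quad Y(0)\in J,\ \ Y(1)\in K;\qquad\qquad
(\mathrm P_1)\quad Y(0)\in J^+,\ \ Y(1)\in K_j .
\]
We first solve both problems for the same parameter. We then show that the two
solutions are proportional.

\textit{Step 1: both problems fit Lemma~\ref{lem:turning}.} For $(\mathrm P_0)$,
take
\[
m=2,\quad r=3,\quad x=y,\quad B(s,\tau)=\cA(s,\tau),\quad F_0=J,\quad F_1=K .
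\]
For $0<y\le1$, the gap separates the eigenvalues $-\mu_1,-\mu_2,-\mu_3$ from
$\mu_1,\mu_2,\mu_3$. We have $S_+=H_1$ at $x=1$. At $x=0$ we have $\sigma_0=0$,
$H=H_0$, $Y_*=Y_0$ and $D=D_0$.

For $(\mathrm P_1)$, take
\[
m=1,\quad r=4,\quad x=1-y,\quad B(s,\tau)=-\cA((1-s)^2,\tau),\quad
F_0=K_j,\quad F_1=J^+ .
\]
For $0\le y<1$, the gap separates the eigenvalues $\mu_2,\mu_3$ of $B$ from the
other four. We have $S_+=H_0$ at $x=1$. At $x=0$ we have $\sigma_0=\mu_*$,
$H=H_1$, $Y_*=Y_1$ and $D=D_1$.

In both cases, (a) and (b) follow from Propositions~\ref{prop:roots}
and~\ref{prop:transv}, and (c) from Proposition~\ref{prop:unfold}. Let
$(\DD_0,g_0)$ and $(\DD_1,g_1)$ be the corresponding discs and functions.

\textit{Step 2: choice of the parameters.} Let $\Sigma=\DD_0\times\DD_1$. By
Proposition~\ref{prop:unfold} and the implicit function theorem, for small $\eps$
there is a continuous map $\tau_\eps=(\ell,b,c,\eps^2)$ of $(z_0,z_1)\in\Sigma$
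such that
\[
D_0(0,\tau_\eps)=\eps z_0,\qquad D_1(0,\tau_\eps)=\eps^{2/3}z_1,\qquad
\tau_\eps=\tau_0+O(\eps^{2/3}).
\]
Here $b$ and $c$ are real. Lemma~\ref{lem:turning} yields a continuous map
$(G_{0,\eps},G_{1,\eps}):\Sigma\to\CC^2$ which tends uniformly to
$(g_0(z_0),g_1(z_1))$. The limit vanishes only at the centre of $\Sigma$. Its
Brouwer degree is the product of the orders of the zeros of $g_0$ and $g_1$, so it
is positive. For every small $\eps$, the map $(G_{0,\eps},G_{1,\eps})$ therefore
has a zero in $\Sigma$. At the corresponding parameter, \eqref{eq:sys} has a
nonzero solution satisfying $(\mathrm P_0)$, and a nonzero solution satisfying
$(\mathrm P_1)$.

\textit{Step 3: the two solutions are proportional.} Let $\cF_K$ be the space of
solutions with $Y(1)\in K$, and $\cF_J$ the space of solutions with $Y(0)\in J^+$.
They have dimensions three and four. Since $J\subset J^+$ and $K_j\subset K$, both
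solutions of Step 2 lie in $\cF_K\cap\cF_J$.

Apply Lemma~\ref{lem:transport} from each endpoint to $y=1/2$. The space
$\cF_K(1/2)$ tends to the spectral subspace of $\cA$ for $-\mu_1,-\mu_2,-\mu_3$.
The space $\cF_J(1/2)$ tends to the one for $-\mu_1,\mu_1,\mu_2,\mu_3$. The two
limits span $\CC^6$, so $\cF_K\cap\cF_J$ is a line for small $\eps$. The two
solutions are thus proportional, and they satisfy \eqref{eq:goal}.

Finally, take $\eps=2/(kL)$. The scaling \eqref{eq:scaling} turns
$\tau=\tau_0+O(\eps^{2/3})$ into \eqref{eq:asym}. \qed

\begin{rmk}\label{rmk:rest}
The thermal example cannot exist without through-flow. This follows from the zero
counting that underlies the oscillation theory of convection \cite{Yud66}, and we
claim no novelty for it. Let $C=0$, $\beta>0$, $k\ne0$ and $\re\lambda\ge0$. The
problem is self-adjoint for the energy $E$, so $\lambda$ is real and we may take
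$\xi$ real. Each of $\lambda-\alpha\Delta_k$, $\lambda-\nu\Delta_k$ and $\Delta_k$
is a multiple of $(\partial_2-a)(\partial_2+a)$ for some real $a$. Between two
zeros of a function lies a zero of its image under $\partial_2\pm a$.

Suppose that $\xi\not\equiv0$ has $n$ zeros in $(0,L)$, and that $\xi'(L)=0$. Apply
the six factors in turn, and use the boundary conditions. The successive functions
have at least $n+1$, $n+1$, $n+2$, $n+3$, $n+2$ and $n+1$ zeros in $(0,L)$. By
\eqref{eq:adj}, the last one is a nonzero multiple of $\xi$, a contradiction.
\end{rmk}

\section{Perspectives and related references}

\subsection{How many wall inputs are needed}

Stabilization results near general unstable states of the Boussinesq system act on
the velocity as well as on the temperature; see \cite{RRR19} and \cite{LPT21}. For
the layer at rest heated from below, Krstic and Lavretsky \cite{KL26} obtain any
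decay rate with three inputs on one wall. For the Poiseuille flow without
buoyancy, Krstic \cite{Krs26} shows that the two velocity components on one wall
always suffice. He also observes that an eigenvalue of geometric multiplicity two
would defeat a single component on one wall, and he leaves open whether such an
eigenvalue occurs. Exceptional diffusion coefficients for boundary control were
found earlier for coupled heat equations \cite{FCGBdT10}.

We know of no earlier example of an unstable mode of a laminar state
\eqref{eq:laminar} that a wall input cannot reach. Theorems~\ref{th:main}
and~\ref{th:velocity} show that none of the three inputs, used alone, stabilizes
the linearization at all these states, even when it acts on both walls. Whether
the temperature and the normal velocity together always suffice, as they do for
$C=\beta=0$ \cite[Remark 3.7]{LB19}, is not settled here.

\subsection{The isothermal Poiseuille flow}

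Our instability is driven by buoyancy, and the collision of exponents in
Proposition~\ref{prop:roots} uses $\beta>0$. For $\beta=0$ the unstable modes are
Tollmien--Schlichting waves, to which the construction does not apply. The question
of \cite[Section 4.2]{LB19} may well have a positive answer in that case.
Theorem~\ref{th:main} shows that such an answer cannot be extended to all constant
wall temperatures.

\subsection{The nonlinear system}

Corollary~\ref{cor:NL} rules out local stabilization with the usual linear
estimate. It does not rule out strategies that use the quadratic terms, like the
power series expansion of Chowdhury and Ervedoza \cite{CE19}, in which an initial
error of size $\eps^2$ is corrected by a trajectory of size $\eps$. The corollary
shows that, around the states of Theorem~\ref{th:main}, no thermal strategy can
avoid this square root loss.

\end{document}
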